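# Bag-Set Equivalence of Conjunctive Queries Is Undecidable Even When Every Fair Chase Terminates on Every Query

Claude

*Autonomous unpublished manuscript*

## Abstract

We study equivalence of conjunctive (CQ) queries under embedded dependencies when duplicates in query answers count, as they do in SQL. If duplicates are ignored, termination of the chase makes equivalence decidable. Chirkova and Genesereth proposed tests intended to give the same guarantee under bag and bag-set semantics.

We show that no such test exists, even if termination is demanded for all queries and all fair chase orders. We construct one fixed set of dependencies for which every fair chase sequence, and every sequence that gives priority to full dependencies, is finite on every query. Bag-set equivalence of CQ queries under this set is co-r.e.-complete. The result carries over to count and sum queries, and to bag semantics with relations declared to be sets.

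We derive two further limits. First, undecidability persists when all tuple-generating dependencies are key based except for one unary inclusion dependency. Here termination is guaranteed for the sequences that give priority to full dependencies. Second, when the dependencies are part of the input and all fair sequences terminate, no algorithm can distinguish queries that have a one-subgoal reformulation from queries that cannot be shortened at all.

## 1 Introduction

Without integrity constraints, equivalence of CQ queries is well understood. It amounts to homomorphic equivalence if answers are sets [3], and to isomorphism if answers are bags [4]. Under set semantics, the chase extends the first test to embedded dependencies: one chases both queries and compares the results [9]. The only price is that the chase must terminate. The Chase and Backchase algorithm (C&B) finds all minimal reformulations of a query at the same price [10].

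Chirkova and Genesereth [5] set out to obtain the same picture for the semantics of SQL. They identify chase steps that preserve multiplicities, and they compare queries after applying only those steps. Their Theorems 6.1–6.4 state that this gives complete equivalence tests and a complete version of C&B, provided that the set-semantics chase terminates on the inputs.

A small example shows that the proposed test misses some equivalences (Example 4.1). The more important question is whether it can be repaired. One could add further kinds of steps. One could also strengthen the hypothesis to *universal termination* [1, 2, 12], which says that the chase stops on every query in every fair order. An algorithm could then chase any auxiliary queries it liked, in any fair order, and decide every set containment between them.

We prove that none of this suffices. Dependencies can force two relations to have equal size through an inclusion–exclusion formula with unboundedly many terms. A finite query gives rise to only finitely many of these terms, so its chase stops. Equivalence depends on all of the terms, and we let the terms of order $n$ depend on the first $n$ steps of a machine.

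**Our contributions**

- We give a fixed set $\Sigma^*$ of dependencies and, for each two-counter machine, two CQ queries that are bag-set equivalent under $\Sigma^*$ exactly when the machine does not halt (Section 4).
- We prove that every fair chase sequence with $\Sigma^*$ is finite on every query, including queries that use the auxiliary relations arbitrarily. Fairness is needed only for the dependencies without existential variables. On the queries of the reduction it is not needed at all (Section 5).
- We conclude that bag-set equivalence under $\Sigma^*$ is co-r.e.-complete, although set equivalence under $\Sigma^*$ is decidable (Section 6.1).
- We show that one unary inclusion dependency on top of egds and key-based tgds suffices for undecidability, with termination of all sequences that give priority to full dependencies (Section 6.2).
- We show that no algorithm guarantees any reduction in query size under universally terminating input dependencies, even when a one-subgoal reformulation exists (Section 6.3).

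The set $\Sigma^*$ is not weakly acyclic, and on some queries it has infinite *unfair* chase sequences. We make no claim about dependencies for which even the unfair sequences are finite on all queries.

## 2 Preliminaries

### 2.1 Queries and Their Semantics

All databases are finite. A *CQ query* has the form $Q(\bar x)\ {:}{-}\ \phi(\bar x,\bar y)$, where $\phi$ is a conjunction of relational atoms, called *subgoals*, and $\bar x$ may be empty.

Under *bag-set semantics*, stored relations are sets, and each satisfying assignment $\gamma$ contributes one copy of $\gamma(\bar x)$ to the answer. We write $Q\equiv_{\Sigma,BS}Q'$ if the two queries return the same bag on every database satisfying $\Sigma$. Under *bag semantics*, a stored relation may contain duplicates unless it is declared set valued. If all relations are so declared, the two semantics coincide.

### 2.2 Dependencies, Chase, and Fairness

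A *tgd* has the form $\phi\to\exists\bar v\,\psi$, and an *egd* has the form $\phi\to x=y$. Here $\phi$ and $\psi$ are conjunctions of relational atoms. Egds, and tgds without existential variables, are called *full*.

We use the standard (restricted) chase, as in [5]. A *trigger* is a homomorphism from the left-hand side of a dependency to the body of a query. It is *active* if it does not extend to an assignment satisfying the right-hand side. A *chase step* applies an active trigger:

- A tgd step adds the right-hand side, using fresh variables, called *nulls*, for the existential variables.
- An egd step identifies two terms. If these are distinct constants, the chase fails and stops.

**Definition 2.1 (Fairness, universal termination).** An infinite chase sequence is *fair* if the image of each trigger that arises in it eventually becomes inactive. It is *weakly fair* if this holds for the triggers of full dependencies. A set $\Sigma$ is *universally terminating* if no CQ query has an infinite fair chase sequence with $\Sigma$. □

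A sequence is *full-first* (also called Datalog-first) if it creates nulls only when all full dependencies are satisfied. Full dependencies alone cannot be applied forever. Hence every infinite full-first sequence is weakly fair.

If $\Sigma$ is universally terminating, then set equivalence under $\Sigma$ is decidable by chasing both queries fairly [9].

### 2.3 Counter Machines

A *two-counter machine* $P$ has finitely many states and a start state $q_0$. Each state $q$ carries at most one instruction, of one of two kinds:

- increment counter $i$ and go to $q'$;
- if counter $i$ is positive, decrement it and go to $q'$, and otherwise go to $q''$.

The machine starts with both counters at zero. It halts on reaching a state with no instruction. The halting problem for these machines is r.e.-complete [16].

## 3 Problem Statement

For a fixed finite set $\Sigma$ of tgds and egds, the *$\Sigma$-equivalence problem* asks whether two given CQ queries satisfy $Q\equiv_{\Sigma,BS}Q'$.

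A *reformulation* of $Q$ is a CQ query $Q'$ with $Q'\equiv_{\Sigma,BS}Q$. The *Query-Reformulation Problem* of [5] asks for the $\Sigma$-minimal reformulations. These are the reformulations that cannot be shortened, while preserving equivalence, by identifying variables and then dropping subgoals. We use only the fact that a reformulation with the fewest subgoals is $\Sigma$-minimal.

Over set-valued relations, a tgd is *key based* [5, Definition 5.1] if, in each atom on its right-hand side, the positions of the universally quantified variables form a superkey. Full tgds are trivially key based.

We ask whether chase termination makes either problem solvable.

## 4 Forcing Equal Cardinalities

### 4.1 Motivating Examples

**Example 4.1.** Let $\Sigma$ consist of $p(x)\to\exists y\,r(x,y)$ and $r(x,y)\to s(x)$. The queries

$$Q(x)\ {:}{-}\ p(x)\qquad\text{and}\qquad Q'(x)\ {:}{-}\ p(x),s(x)$$

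are bag-set equivalent under $\Sigma$. Applying the first tgd changes multiplicities, so the sound chase of [5] does not apply it. The second tgd then has no trigger. Each query is thus its own sound-chase result, and the two are not isomorphic. So the "only if" direction of [5, Theorem 6.2] fails. □

This defect looks easy to mend, because the missing subgoal is a logical consequence of $Q$. The next example shows a different reason for counts to agree.

**Example 4.2.** Suppose that each member of $A\cup B$ is tagged with at least one *code*. For a nonempty set $J$ of codes, let $X_J$ be the set of elements tagged with all codes in $J$. Then

$$|A|-|B|=\sum_{J\neq\emptyset}(-1)^{|J|+1}\bigl(|A\cap X_J|-|B\cap X_J|\bigr).\tag{1}$$

If every $X_J$ has an involution that exchanges its $A$-members and its $B$-members, then $|A|=|B|$.

Involutions for small sets $J$ are not enough. Take as elements the nonempty subsets of $C=\{1,\dots,k\}$, each tagged with its own members. Put the sets of odd size in $A$ and the others in $B$. For $J\ne C$, toggling a fixed code outside $J$ is an involution of the required kind. Nevertheless $|A|=|B|+1$. □

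Our dependencies will demand an involution on $X_J$ whenever a given machine makes at least $|J|$ steps.

### 4.2 The Dependencies

Each position of each predicate has one of five *sorts*, shown by the variable that occupies it:

| Sort | Variables |
|---|---|
| element | $x,y$ |
| code | $c,d$ |
| node | $r,z,t,u,v,w,a,b$ |
| name | $s$ |
| state | $q$ |

Sorts serve only in the proofs. Queries and databases need not respect them.

The set $\Sigma^*$ is listed below. A line containing `E` stands for two dependencies, one with `E = add` and one with `E = cons`. Each of $\sigma_{14}$–$\sigma_{16}$ has a symmetric version for the second counter.

```
Lists
σ1   nil(r) → up_E(r,r)
σ2   E(u,c,v) → up_E(v,v)
σ3   up_add(v,w) ∧ add(u,c,w) → add(v,c,v)
σ4   up_cons(v,w) ∧ cons(u,c,w) ∧ sink(z) → cons(v,c,z)
σ5   up_E(v,w) ∧ E(u,c,w) ∧ E(v,c,v') → up_E(v,u)
σ6   up_E(u,r) ∧ nil(r) ∧ sink(z) ∧ code(c) → ∃v E(u,c,v)

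Names
σ7   add(u,c,v) → ∃s name(v,s)
σ8   add(v,c,v) ∧ name(v,s) → mem(c,s)
σ9   nil(r) ∧ name(v,s) → sub(r,s)
σ10  sub(u,s) ∧ add(u,c,v) ∧ mem(c,s) → sub(v,s)
σ11  sub(v,s) ∧ name(v,s') ∧ mem(c,s') → mem(c,s)
σ12  name(v,s) ∧ name(v',s') ∧ sub(v,s') ∧ sub(v',s) → s = s'

Machine
σ13  nil(r) ∧ start(q) → run(r,q,r,r)
σ14  run(t,q,a,b) ∧ cons(t,c,t') ∧ inc1(q,q') ∧ cons(a,c,a') → run(t',q',a',b)
σ15  run(t,q,a,b) ∧ cons(t,c,t') ∧ dec1(q,q') ∧ cons(a',d,a) → run(t',q',a',b)
σ16  run(t,q,a,b) ∧ cons(t,c,t') ∧ zero1(q,q') ∧ nil(a) → run(t',q',a,b)
σ17  nil(r) ∧ run(t,q,a,b) → go(r,t)
σ18  go(u,t) ∧ go(u,t') ∧ cons(t,c,t') ∧ add(u,c,v) → go(v,t)

Elements
σ19  A(x) → elt(x)      and      B(x) → elt(x)
σ20  elt(x) → ∃c tag(x,c)
σ21  tag(x,c) → code(c)
σ22  tag(x,c) ∧ nil(r) → has(x,r)
σ23  has(x,u) ∧ add(u,c,v) ∧ tag(x,c) → has(x,v)
σ24  has(x,v) ∧ name(v,s) ∧ go(v,r) ∧ nil(r) → ∃y mate(s,x,y)
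σ25  mate(s,x,y) → mate(s,y,x)
σ26  mate(s,x,y) ∧ mate(s,x,y') → y = y'
σ27  mate(s,x,y) ∧ mem(c,s) → tag(x,c)
σ28  mate(s,x,y) ∧ tag(x,c) ∧ A(y) → B(x),  and likewise with A, B exchanged
```

We call $E(u,c,v)$ an *$E$-edge* from $u$ to $v$ with *label* $c$. An *$E$-path* may be empty and may repeat edges.

The intended reading is as follows.

- Nodes are lists of codes. Appending a code that is already present does nothing in the case of add, and leads to the sink in the case of cons.
- A name stands for the set of codes on a list.
- The atom $\mathrm{run}(t,q,a,b)$ says that after $|t|$ steps the machine is in state $q$ with counters $|a|$ and $|b|$.
- The atom $\mathrm{go}(u,t)$ says that the machine makes at least $|u\cup t|$ steps. A dependency cannot test whether $c$ is new to $t$, so $\sigma_{18}$ has one premise for each case.
- The relation $\mathrm{mate}(s,\cdot,\cdot)$ is the involution for the set named $s$.

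**Lemma 4.1.** *Consider a set of atoms that satisfies $\sigma_1$–$\sigma_5$, and an $E$-path in it from $u$ to $v$. If $E=\mathrm{cons}$, assume that sink is nonempty. Then:*

1. *For each label on the path, $v$ has an outgoing $E$-edge with that label. For $E=\mathrm{add}$, it has a loop with that label.*
2. *If $\mathrm{nil}(u)$ holds, then so does $\mathrm{up}_E(v,u)$.*

*Proof.* For the empty path use $\sigma_1$. Otherwise $\sigma_2$ gives $\mathrm{up}_E(v,v)$. Traverse the path backward. At each edge, $\sigma_3$ or $\sigma_4$ supplies the required edge out of $v$, and $\sigma_5$ then moves the second argument of $\mathrm{up}_E$ one step back. □

### 4.3 Correctness of the Encoding

Given a machine $P$, treat its states as variables. Let $\Pi_P$ be the conjunction of

- $\mathrm{nil}(r)$, $\mathrm{sink}(z)$ and $\mathrm{start}(q_0)$;
- $\mathrm{inc}_i(q,q')$ for each instruction of the first kind;
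- $\mathrm{dec}_i(q,q')$ and $\mathrm{zero}_i(q,q'')$ for each instruction of the second kind.

Define

$$Q^A_P(r)\ {:}{-}\ \Pi_P,\,A(x)\qquad\text{and}\qquad Q^B_P(r)\ {:}{-}\ \Pi_P,\,B(x).$$

On any database, the two answers are $|A|$ copies and $|B|$ copies of the same bag. That bag is nonempty exactly when $\Pi_P$ has a satisfying assignment.

**Theorem 4.1.** *$Q^A_P\equiv_{\Sigma^*,BS}Q^B_P$ if and only if $P$ does not halt.*

*Proof.* If $P$ halts, Appendix A gives a database satisfying $\Sigma^*$ in which $\Pi_P$ is satisfied and $|A|=|B|+1$.

Suppose that $P$ does not halt. Let $D\models\Sigma^*$, and fix an assignment satisfying $\Pi_P$ in $D$. We denote the values of $r$ and of the states by the same letters. We must show that $|A|=|B|$.

In this proof all paths start at $r$ and have their labels in the relation code. By Lemma 4.1 and $\sigma_6$, each such path can be extended by any code.

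*Claim 1. Let a cons-path of length $n$ end in $t$, and let $(q,n_1,n_2)$ be the configuration of $P$ after $n$ steps. Then $\mathrm{run}(t,q,a,b)$ holds for the ends $a,b$ of some cons-paths of lengths $n_1,n_2$.*

For $n=0$ use $\sigma_{13}$. Now extend the path by an edge $\mathrm{cons}(t,c,t')$, and assume by symmetry that the next instruction concerns the first counter.

- For an increment, extend the path of $a$ by $c$ and use $\sigma_{14}$.
- For a decrement, remove the last edge of that path and use $\sigma_{15}$.
- If the counter is tested and found to be zero, then $a=r$ and $\sigma_{16}$ applies.

*Claim 2. If $u$ ends an add-path and $t$ ends a cons-path, then $\mathrm{go}(u,t)$ holds.*

Use induction on the add-path, for all $t$ at once. The empty path is covered by Claim 1 and $\sigma_{17}$. For a further edge $\mathrm{add}(u,c,v)$, extend the path of $t$ by $c$ to some $t'$. By induction, both $\mathrm{go}(u,t)$ and $\mathrm{go}(u,t')$ hold. Then $\sigma_{18}$ gives $\mathrm{go}(v,t)$.

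Now let $J$ be a nonempty subset of code, and let $X_J=\{x:\mathrm{tag}(x,c)\text{ for all }c\in J\}$. Choose an add-path whose set of labels is $J$, and let $v$ be its end. By $\sigma_7$ there is an $s$ with $\mathrm{name}(v,s)$. By Lemma 4.1 and $\sigma_8$, we have $\mathrm{mem}(c,s)$ for all $c\in J$. By Claim 2, we have $\mathrm{go}(v,r)$.

Let $x\in X_J$. Then $\mathrm{has}(x,v)$ holds by $\sigma_{22}$ and $\sigma_{23}$. By $\sigma_{24}$ and $\sigma_{26}$, there is exactly one $y$ with $\mathrm{mate}(s,x,y)$. By $\sigma_{25}$ and $\sigma_{27}$, we have $\mathrm{mate}(s,y,x)$ and $y\in X_J$.

So $x\mapsto y$ is an involution of $X_J$. By $\sigma_{28}$ it maps $A\cap X_J$ into $B\cap X_J$ and conversely. These two sets therefore have equal size.

By $\sigma_{19}$–$\sigma_{21}$, every member of $A\cup B$ has a tag in code. Equation (1) now gives $|A|=|B|$. □

## 5 Termination of Chase

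### 5.1 Why Not One Involution per List?

Suppose that the lists $cd$ and $dc$ had separate involutions. An element tagged with $c$ and $d$ would receive a mate for $cd$. That mate would inherit both tags and receive a mate for $dc$, and so on forever. Exactly this can happen in an unfair sequence that never applies $\sigma_{12}$.

With one name per set, a new mate needs further mates only for smaller sets. We need this fact in a form that tolerates arbitrary atoms in the initial query.

Given a set of atoms and a second argument $s$ of name, let $\mathrm{Mem}(s)=\{c:\mathrm{mem}(c,s)\}$. A path is *rooted* if its first node is in nil. We call $s$ *rooted* if $\mathrm{name}(v,s)$ holds for the end $v$ of some rooted add-path. Define

$$\mathrm{rank}(s)=\begin{cases}|\mathrm{Mem}(s)|&\text{if }s\text{ is rooted,}\\ |\mathrm{Mem}(s)|+1&\text{otherwise.}\end{cases}$$

**Lemma 5.1.** *Consider a finite set of atoms that satisfies $\sigma_1$–$\sigma_5$ and $\sigma_8$–$\sigma_{12}$, and let $s$ be a second argument of name. Suppose that $\mathrm{name}(v',s')$ holds, where $v'$ ends a rooted add-path with all labels in $\mathrm{Mem}(s)$. Then $\mathrm{Mem}(s')\subseteq\mathrm{Mem}(s)$, and either $s'=s$ or $\mathrm{rank}(s')<\mathrm{rank}(s)$.*

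*Proof.* By $\sigma_9$ and $\sigma_{10}$ we have $\mathrm{sub}(v',s)$, and $\sigma_{11}$ gives the inclusion. Since $s'$ is rooted, $\mathrm{rank}(s')\le\mathrm{rank}(s)$.

If the ranks are equal, then $s$ is rooted and $\mathrm{Mem}(s)=\mathrm{Mem}(s')$. Take a rooted add-path to a node $v$ with $\mathrm{name}(v,s)$. By Lemma 4.1 and $\sigma_8$, its labels lie in $\mathrm{Mem}(s)$, hence in $\mathrm{Mem}(s')$. Then $\sigma_9$ and $\sigma_{10}$ give $\mathrm{sub}(v,s')$, and $\sigma_{12}$ gives $s=s'$. □

### 5.2 Finiteness of All Fair Sequences

**Theorem 5.1.** *No CQ query has an infinite weakly fair chase sequence with $\Sigma^*$. In particular, $\Sigma^*$ is universally terminating, and all its full-first sequences are finite.*

Fix a chase sequence $Q_0,Q_1,\dots$. Each null has the sort of the existential variable for which it was created. We regard a term of $Q_j$ as the *class* of all terms that egd steps have identified with it. In this view atoms are never lost. A class is *initial* if it contains a term of $Q_0$.

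The dependencies respect sorts. By induction on the steps, a class that is not initial consists of nulls of a single sort and occurs only in positions of that sort. The egds equate only names and elements, so code nulls and node nulls are never identified with other terms. No dependency derives nil or sink, so these predicates hold only of initial classes.

The *workspace* of $Q_j$ is the set of its atoms whose predicates have no element position. This excludes exactly $A$, $B$, elt, tag, has and mate. Our first observation does not use fairness.

**Lemma 5.2.** *In every chase sequence with $\Sigma^*$ there is an index $j_0$ after which only element nulls are created and the workspace does not change, up to renaming.*

*Proof.* We bound the nulls of the other three sorts in turn.

*Codes.* A class that is not initial can enter elt only through $A$ or $B$. It can enter those only through $\sigma_{28}$, which requires it to have a tag already. Thus $\sigma_{20}$ is applied only at initial classes, and at most once for each term of $Q_0$.

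*Nodes.* If $\sigma_6$ creates $v$ by adding $E(u,c,v)$, call $E$ the *type*, $u$ the *parent* and $c$ the *label* of $v$. The only other sources of edges are $\sigma_3$, which adds loops, and $\sigma_4$, whose edges end in initial classes. By induction on the steps:

- every edge into a node null is its creating edge or a loop;
- a node null is the end of an $E$-edge, or the first argument of $\mathrm{up}_E$, only if its type is $E$.

Following parents from a null $v$ of type $E$ therefore gives a chain $v_0,v_1,\dots,v_m=v$. Here $v_0$ is initial, and $v_1,\dots,v_m$ are nulls of type $E$ with labels $c_1,\dots,c_m$. Say that $v$ *covers* $i$ if it has an outgoing $E$-edge labelled $c_i$.

We claim that whenever $\mathrm{up}_E(v,w)$ is present, either $v$ covers every $i$, or $w=v_h$ for some $h\ge1$ and $v$ covers every $i>h$. Dependency $\sigma_1$ does not apply to $v$, and $\sigma_2$ gives $w=v_m$. An application of $\sigma_5$ with $w=v_h$ follows an edge into $v_h$ backward. It either stays at $v_h$ or moves to $v_{h-1}$. In the latter case its third premise says that $v$ covers $h$. This proves the claim.

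Since nil holds only of initial classes, $\sigma_6$ can be applied at $v$ only when $v$ covers every $i$. Its trigger must be active, so the new label differs from $c_1,\dots,c_m$.

Represent each label by a term of $Q_0$ or a code null in its class. There are finitely many representatives, and they are distinct along each chain. Each term of $Q_0$ and each node null has at most one child per type and representative. So finitely many node nulls are created.

*Names.* Dependency $\sigma_7$ is applied at most once for each term of $Q_0$ and each node null.

Thus only finitely many terms are not element nulls, and every class in the workspace contains one of them. From some point on, no two classes that contain such terms are merged. After that point only finitely many workspace atoms can be added. □

*Proof of Theorem 5.1.* Suppose that the sequence is infinite and weakly fair, and take $j_0$ from Lemma 5.2. The final workspace satisfies $\sigma_1$–$\sigma_5$ and $\sigma_8$–$\sigma_{12}$, since an active trigger of one of them would stay active forever. Lemma 5.1 therefore applies to it. Below, Mem and rank refer to this workspace.

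Call a class *old* if it contains a term of $Q_{j_0}$, and *new* otherwise. New classes consist of element nulls. We show that at every time after $j_0$, each new class $Y$ has a *parent* class $p(Y)$ and a name $s(Y)$ with the three properties below. We call $\mathrm{mate}(s(Y),p(Y),Y)$ the *forward atom* of $Y$, and $\mathrm{mate}(s(Y),Y,p(Y))$ its *backward atom*.

**(a)** The forward atom of $Y$ is present. Every mate-atom that contains a new class is the forward or backward atom of some new class.

**(b)** If $X=p(Y)$ is new, then $\mathrm{Mem}(s(Y))\subseteq\mathrm{Mem}(s(X))$ and $\mathrm{rank}(s(Y))<\mathrm{rank}(s(X))$. Moreover, the backward atom of $X$ is present.

**(c)** If $\mathrm{tag}(Y,c)$ is present, then $c\in\mathrm{Mem}(s(Y))$. If $\mathrm{has}(Y,v)$ is present, then $v$ ends a rooted add-path with all labels in $\mathrm{Mem}(s(Y))$. In both cases the backward atom of $Y$ is present.

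At time $j_0$ there are no new classes. Afterwards $\sigma_{12}$ and $\sigma_{20}$ are not applied, so only $\sigma_{22}$–$\sigma_{27}$ can affect these properties. Steps with $\sigma_{22}$, $\sigma_{23}$ and $\sigma_{25}$ plainly preserve them. Three cases remain.

*A step with $\sigma_{27}$.* Suppose that it adds $\mathrm{tag}(Y,c)$ for a new class $Y$, using $\mathrm{mate}(s,Y,Z)$. By (a), this atom is the backward atom of $Y$ or the forward atom of a child $Z$ of $Y$. Property (c) is immediate in the first case, and follows from (b) in the second.

*A step with $\sigma_{24}$.* It adds $\mathrm{mate}(s,X,Y)$ with $Y$ fresh. Put $p(Y)=X$ and $s(Y)=s$. If $X$ is new, then by (c) its backward atom is present. Since the trigger was active, $s\neq s(X)$. Now (c) and Lemma 5.1 give (b).

*A step with $\sigma_{26}$.* It merges classes $Y\ne Y'$, using $\mathrm{mate}(s,X,Y)$ and $\mathrm{mate}(s,X,Y')$.

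Suppose that $X$ is new. Each of the two atoms is then the backward atom of $X$ or the forward atom of a child of $X$. By (b), no child of $X$ has the name $s(X)$. So $s=s(X)$ would give $Y=p(X)=Y'$, which is excluded. Hence $Y$ and $Y'$ are both children of $X$ with name $s$.

Suppose that $X$ is old. By (a), each of $Y,Y'$ is then old or is a child of $X$ with name $s$.

There are thus two possibilities:

- Two new classes with the same parent and name are merged. The merged class keeps that parent and name.
- The merged class is old. Any new class absorbed into it had an old parent, so its forward and backward atoms now contain only old classes.

In either case the merged class becomes the parent of the children of $Y$ and $Y'$, and (a)–(c) persist.

It remains to count the element nulls created after $j_0$. Give each of them the rank of the name with which it was created. As long as its class is new, the class keeps that name. By (b), a null of rank $\rho$ is created at a class that contains either a term of $Q_{j_0}$ or a null, created after $j_0$, of rank greater than $\rho$.

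For each term and each name, $\sigma_{24}$ is applied at most once at the class of that term. There are finitely many names, so the ranks are bounded. Downward induction on $\rho$ shows that finitely many nulls are created.

The sequence therefore involves finitely many terms. It has finitely many egd steps, and after the last of them only finitely many atoms can be added. This is a contradiction. □

On the queries of the reduction, no fairness is needed.

**Proposition 5.1.** *Every chase sequence with $\Sigma^*$ that starts from $Q^A_P$ or $Q^B_P$ is finite.*

*Proof.* These queries respect sorts, and they contain one element and no code. So at most one code null is created. By the proof of Lemma 5.2, there is at most one null of type add, a child of $r$. All add-edges end in this null, so at most one name $s$ is created.

A class $X$ that is not initial obtains a has-atom only after a tag. It obtains a tag only after some atom $\mathrm{mate}(s,X,Y)$, which already satisfies $\sigma_{24}$ at $X$. Hence $\sigma_{24}$ is applied at most once, at the class of $x$. With finitely many nulls, the sequence is finite. □

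## 6 Limits of Σ-Equivalence Tests and of Reformulation

### 6.1 Equivalence of CQ and Aggregate Queries

**Theorem 6.1.** *The set $\Sigma^*$ is universally terminating, and the $\Sigma^*$-equivalence problem is co-r.e.-complete. Hardness holds already for constant-free queries all of whose chase sequences, fair or not, are finite.*

*Proof.* Inequivalence is witnessed by a finite database, so the problem is co-r.e. The remaining claims follow from Theorems 4.1 and 5.1 and Proposition 5.1. □

**Corollary 6.1.** *Under $\Sigma^*$:*

1. *Equivalence is undecidable for count queries, for sum queries, and for CQ queries under bag semantics with all relations declared set valued.*
2. *No computable function of two inequivalent queries bounds the size of a smallest database that separates them.*
3. *No recursively enumerable system of axioms or rewrite rules is sound and complete for $\equiv_{\Sigma^*,BS}$.*
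4. *No algorithm halts on every CQ query with the list of all its $\Sigma^*$-minimal reformulations, up to renaming of variables.*

*Proof.* (1) The claim for bag semantics is immediate. For count, add $\mathrm{count}(*)$ to the heads of $Q^A_P$ and $Q^B_P$. For sum, add a subgoal $\mathrm{val}(e)$ with a new predicate to both bodies, and aggregate $\mathrm{sum}(e)$. Equal cardinalities give equal answers. In the halting case, extend the database of Appendix A by $\mathrm{val}=\{1\}$.

(2) and (3) Such a bound or system would make equivalence r.e., and hence decidable.

(4) Every list is nonempty. Two queries are equivalent exactly when their lists have a common member, up to renaming. □

### 6.2 One Inclusion Dependency Beyond Key-Based Tgds

Deutsch [8] developed the chase under bag semantics for key-based tgds. A central aim of [5] was to remove that restriction. One exception to it is already enough for undecidability.

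Let $\Sigma^{\mathrm{key}}$ extend $\Sigma^*$ by three keys: the first two positions of add, the first two positions of cons, and the first position of name.

**Theorem 6.2.** *All tgds of $\Sigma^{\mathrm{key}}$ other than the unary inclusion dependency $\sigma_{20}$ are key based. Every full-first chase sequence with $\Sigma^{\mathrm{key}}$ is finite, on every query. The $\Sigma^{\mathrm{key}}$-equivalence problem is co-r.e.-complete.*

The proof is in Appendix B.

### 6.3 Approximate Reformulation

An optimizer might settle for one reformulation that is reasonably short. If the dependencies are part of the input, it cannot guarantee even that.

**Theorem 6.3.** *Given $N\ge2$ and a machine $P$, one can compute a universally terminating set $\Sigma$ and a CQ query $Q$ with $N$ subgoals such that, under bag-set semantics:*

- *if $P$ does not halt, then $Q$ has a reformulation with one subgoal;*
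- *if $P$ halts, then every reformulation of $Q$ has at least $N$ subgoals.*

The proof is in Appendix C. Now consider any algorithm that returns a reformulation whenever $\Sigma$ is universally terminating. For every $N\ge 2$ there is a query with $N$ subgoals that the algorithm fails to shorten, although one subgoal would suffice. Otherwise the algorithm would decide the halting problem.

## 7 Related Work

The dependency-free tests are due to Chandra and Merlin [3] and to Chaudhuri and Vardi [4]. The work closest to ours is that of Chirkova and Genesereth [5]. Our results do not affect the soundness of the individual chase steps that they allow. They rule out completeness under their termination hypothesis, for their tests and for any other algorithm. We know of no published undecidability result for bag-set equivalence of CQ queries under a chase-termination hypothesis.

Positive results exist for restricted constraints. Deutsch [8] treats key-based tgds, and Cohen [6] treats inclusion dependencies. More recently, Cohen [7] obtained computable bounds on counterexample size for key-anchorable queries under keys and acyclic foreign keys. By Corollary 6.1, such bounds do not extend to universally terminating dependencies.

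Bag *containment* of CQ queries has recently been shown undecidable without any dependencies [13, 17]. Equivalence in that setting remains decidable, and we do not use those results.

Variants of chase termination are compared in [12], and the role of fairness is studied in [2]. Our construction borrows several ideas:

- Representing finite sets by nulls, with loops that block repeated insertions, comes from Krötzsch, Marx and Rudolph [14].
- Compensating for the lack of inequality tests by requiring a conclusion in all cases, as $\sigma_{18}$ does, follows Bourgaux et al. [1].
- Letting the sink satisfy every fact about the machine is a form of flooding [11].
- The parity construction of Example 4.2 is standard in work on truncated inclusion–exclusion; see [15].

What we add is the use of inclusion–exclusion to tie query equivalence to an infinite computation, together with the proof that the required involutions can be chased to completion from any query in any fair order.

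## Appendix A: Counterexample Database for Theorem 4.1

Suppose that $P$ halts after exactly $T$ steps, and let $C=\{1,\dots,T+1\}$. We define a database $D_T$. Its nodes are the subsets of $C$ and one further value $\bot$. In the table, $u,v,s,x,y$ range over subsets of $C$, and $c$ ranges over $C$.

| Relation | Contents |
|---|---|
| nil, sink, code | $\{\emptyset\}$, $\{\bot\}$ and $C$, respectively |
| start, inc, dec, zero | the start state and instructions of $P$, as in $\Pi_P$ |
| add | all $(u,c,u\cup\{c\})$ |
| cons | $(u,c,u\cup\{c\})$ for $c\notin u$; $(u,c,\bot)$ for $c\in u$; all $(\bot,c,\bot)$ |
| $\mathrm{up}_{\mathrm{add}}$ | $(v,u)$ for $u\subseteq v$ |
| $\mathrm{up}_{\mathrm{cons}}$ | $(v,u)$ for $u\subseteq v$; $(\bot,w)$ for every node $w$ |
| name | $(s,s)$ for $s\ne\emptyset$ |
| mem | $(c,s)$ for $c\in s$ |
| sub | $(u,s)$ for $u\subseteq s$ |
| run | $(\bot,q,a,b)$ for all states $q$ and nodes $a,b$; also $(t,q,a,b)$ where $a,b\subseteq t\subsetneq C$ and $(q,\lvert a\rvert,\lvert b\rvert)$ is the configuration after $\lvert t\rvert$ steps |
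| go | all $(u,\bot)$; $(u,v)$ for $u\cup v\neq C$ |
| elt, $A$, $B$ | the nonempty subsets; those among them of odd size; those of even size |
| tag | $(x,c)$ for $c\in x$ |
| has | $(x,u)$ for $u\subseteq x$ |
| mate | $(s,x,y)$ where $\emptyset\ne s\subsetneq C$, $s\subseteq x$ and $y=x\,\triangle\,\{\min(C\setminus s)\}$ |

The conjunction $\Pi_P$ is satisfied, $|A|=2^T$, and $|B|=2^T-1$. We check that $D_T\models\Sigma^*$.

*Lists.* Dependencies $\sigma_1$ and $\sigma_2$ are immediate. In $\sigma_3$–$\sigma_5$ with $v\neq\bot$, the premises give $u\cup\{c\}=w\subseteq v$, and the conclusions follow. The case $v=\bot$ arises only for cons, where the conclusions hold by definition. Every subset has an add-edge, and every node a cons-edge, for each code. This gives $\sigma_6$.

*Names.* Every add-edge ends in a nonempty set, and a loop at $v$ has its label in $v$. This gives $\sigma_7$ and $\sigma_8$. Dependencies $\sigma_9$–$\sigma_{12}$ are elementary properties of set inclusion.

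*Machine.* Dependency $\sigma_{13}$ describes the initial configuration. In $\sigma_{14}$–$\sigma_{16}$ there is nothing to check if $t'=\bot$. Otherwise $t$ is a set, $c\notin t$, $t'=t\cup\{c\}$, and $a,b\subseteq t$. Then:

- in $\sigma_{14}$ we have $c\notin a$, so $a'=a\cup\{c\}$ has one more member than $a$;
- in $\sigma_{15}$ we have $a\ne\bot$, so $a'$ is $a$ with one member removed;
- in $\sigma_{16}$ we have $a=\emptyset$.

In each case the conclusion describes the true next configuration, with both counters contained in $t'$. Since this configuration exists, $|t'|\le T$, and so $t'\neq C$.

Dependency $\sigma_{17}$ holds because $C$ is never a first argument of run. In $\sigma_{18}$ the case $t=\bot$ is trivial. If $c\in t$, then $v\cup t=u\cup t$, which differs from $C$ by the first premise. If $c\notin t$, then $v\cup t=u\cup t'$, which differs from $C$ by the second premise.

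*Elements.* Dependencies $\sigma_{19}$–$\sigma_{23}$ are immediate. The premises of $\sigma_{24}$ say that $\emptyset\ne s\subseteq x$ and $s\ne C$, so a mate exists. For fixed $s$, toggling $\min(C\setminus s)$ is an involution on the supersets of $s$, and it changes parity. This gives $\sigma_{25}$–$\sigma_{28}$. □

For Appendix C we also need a variant $D'_T$. It agrees with $D_T$, except that $B$ equals $A$, and mate consists of all $(s,x,x)$ with $\emptyset\ne s\subseteq x$. The change affects only $\sigma_{19}$ and $\sigma_{24}$–$\sigma_{28}$, and these plainly still hold.

## Appendix B: Proof of Theorem 6.2

The tgds with existential variables are $\sigma_6$, $\sigma_7$, $\sigma_{20}$ and $\sigma_{24}$. The new keys make $\sigma_6$ and $\sigma_7$ key based, and $\sigma_{26}$ does the same for $\sigma_{24}$.

The database $D_T$ satisfies the new keys, and $\Sigma^{\mathrm{key}}\supseteq\Sigma^*$. So Theorem 4.1 holds for $\Sigma^{\mathrm{key}}$, and co-r.e.-completeness follows as in Theorem 6.1.

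For termination, consider a full-first sequence. Classes that are not initial still respect sorts, and the bound on code nulls in Lemma 5.2 is unchanged. Node nulls can now be merged, so we bound them differently.

The key of $E$ merges only ends of $E$-edges. By induction on the steps, a node class that is not initial consists of nulls of a single type. It is the end of an $E$-edge, or the first argument of $\mathrm{up}_E$, only if that type is $E$.

When $\sigma_6$ adds $E(u,c,v)$, choose a member of the class $u$ as the parent of $v$, taking a term of $Q_0$ if possible. Following parents from $v$ gives a chain of nulls of type $E$ that starts at a term of $Q_0$. At all later times, the creating edges of this chain form an $E$-path into the class of $v$.

Whenever $\sigma_6$ is applied, all full dependencies hold and sink is nonempty. By Lemma 4.1, the class of $v$ then has an outgoing $E$-edge for every label on its chain. So a child of $v$ has a label that is not on the chain. As in Lemma 5.2, chains have bounded length and branching is finite. Hence finitely many node nulls are created.

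The rest of Lemma 5.2 follows as before. The new egds merge only workspace classes, so they are not applied after $j_0$. An infinite full-first sequence is weakly fair, and the proof of Theorem 5.1 now applies without change. □

## Appendix C: Proof of Theorem 6.3

Take $N$ copies of $\Sigma^*$ over pairwise disjoint sets of predicates, marked by superscripts. Let $G$ be a new $N$-ary predicate. The set $\Sigma$ consists of these copies and the following tgds, where $i$ ranges over $1,\dots,N$ and $\bar w$ lists all variables of $\Pi_P$:

$$\mathrm{elt}^i(x)\to\exists\bar w\ \Pi^i_P,\tag{2}$$

$$G(x_1,\dots,x_N)\to A^i(x_i),\tag{3}$$

$$A^1(x_1)\wedge\dots\wedge A^N(x_N)\to G(x_1,\dots,x_N).\tag{4}$$

Let $Q()\ {:}{-}\ B^1(x_1),\dots,B^N(x_N)$.

*If $P$ does not halt.* Consider a database satisfying $\Sigma$. If $\mathrm{elt}^i$ is empty, then so are $A^i$ and $B^i$. Otherwise $\Pi^i_P$ is satisfied by (2), and Theorem 4.1 gives $|A^i|=|B^i|$. By (3) and (4), $|G|=\prod_i|A^i|$. So $Q'()\ {:}{-}\ G(x_1,\dots,x_N)$ is a reformulation of $Q$.

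*If $P$ halts.* Let $D^0$ interpret every copy as $D'_T$, and $G$ as the product of the relations $A^i$. Let $D^i$ be the same, except that copy $i$ is interpreted as $D_T$. Both databases satisfy $\Sigma$, and they differ only on predicates of copy $i$.

With $m=2^T$, the query $Q$ has multiplicity $m^N$ on $D^0$ and $m^{N-1}(m-1)$ on $D^i$. Every reformulation must therefore contain a subgoal from copy $i$. This holds for each $i$, so every reformulation has at least $N$ subgoals.

*Termination.* Suppose that there is an infinite fair chase sequence with $\Sigma$. Each tgd (2) is applied at most once. The tgds (3) are applied only to images of $G$-atoms of the initial query, hence finitely often. Pass to a suffix in which neither (2) nor (3) is applied, and call a class *initial* if it contains a term of the first query of that suffix.

From some point on, no two initial classes are merged. Apart from $G$, a class that is not initial occurs in the predicates of only one copy. So from that point on, a step of one copy changes the atoms of any other copy at most by renaming.

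If one copy made infinitely many steps, these steps would form an infinite fair sequence with $\Sigma^*$, contrary to Theorem 5.1. Eventually only the full tgd (4) is applied, and that cannot continue forever. □
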